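# A Multi-Rate Modifier-Adaptation Algorithm and the Minimal Experimental Cost of Strongly Convex Real-Time Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time optimization corrects an inaccurate process model by means of plant experiments, which are expensive. *Directional Modifier Adaptation* saves experiments by ranking the input directions according to the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the gradient uncertainty and measuring only the first few. This paper determines how many experiments are really needed. The plant is assumed strongly convex. The plant-model gradient error may be structural, and is assumed bounded at the starting point and Lipschitz continuous in the norm defined by the known $\sigma_i$. For an unconstrained problem with a smooth, well-conditioned model, started at the model optimum, the worst-case number of experiments needed to reach a small optimality loss $\varepsilon^2$ under Gaussian noise of variance $s^2\ge0$ is

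$$\sum_{\sigma_i>\varepsilon}\frac{\log(1/\varepsilon)}{\log(2+1/\sigma_i)}\;+\;\frac{s^2}{\varepsilon^4}\Big(\sum_{\sigma_i>\varepsilon}\sigma_i\Big)^2 ,$$

up to constant factors, in the count and in $\varepsilon$, that depend only on a conditioning parameter. The lower bound holds for every adaptive, randomized scheme. It is attained by a new algorithm that re-measures each direction at its own rate. In the absence of noise, and from a strictly feasible start, this algorithm also handles any number of uncertain convex constraints with $O(\log(1/\varepsilon))$ further experiments and no constraint violation.

## 1 Introduction

Real-Time Optimization (RTO) steers a plant toward its optimum by combining a model with measurements. Each measurement requires the plant to settle, or a batch to be completed, so the cost of an RTO scheme is its number of experiments.

We begin by recalling how this cost has been approached. Modifier Adaptation (MA), which goes back to Roberts (1979) and was formalized by Marchetti et al. (2009), adds measured value and gradient corrections to the model. Its fixed points satisfy the optimality conditions of the plant, but a full gradient estimate takes at least as many experiments as there are inputs.

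Costello et al. (2014) therefore introduced Directional Modifier Adaptation (D-MA). A singular value decomposition of the gradient uncertainty identifies a few privileged directions, and only these are measured. They argued that the convergence speed is then independent of the number of inputs, and they proved optimality along the privileged directions upon convergence. Convergence itself, and feasibility along the way, were left open. Later work improved the choice of directions (Singhal et al., 2017; Rodrigues et al., 2022) and related D-MA to experimental design (Gros, 2017). With full gradient information, upper-bounding functions give feasible iterates and convergence (Bunin et al., 2013; Marchetti et al., 2017; Guo et al., 2022).

The theory of derivative-free optimization supplies sharp counts when all directions are equally uncertain. For exact values and condition number $L/\mu\le2$, Dorn et al. (2026, Theorem 2.5) show that the complexity in dimension $d$ is of order $d\,[1+\log(1/\varepsilon)/\log\frac{L+\mu}{L-\mu}]$. For noisy values, the best loss after $N$ evaluations is of order $d/\sqrt N$ (Shamir, 2013; Akhavan et al., 2020). For unequal curvatures, Yue et al. (2023) give upper bounds in terms of an effective dimension, and Peng et al. (2026) give matching bounds for nonconvex stationarity under a trace condition.

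Three questions raised by D-MA are not answered by these results:

1. *Allocation.* Which directions should be measured, how often, and how accurately?
2. *Optimality.* Could a different scheme, for instance one that moves all inputs at once and reuses all past data, need far fewer experiments?
3. *Dimension.* When is the convergence speed really independent of the number of inputs?

This paper answers them for strongly convex plants whose mismatch satisfies known directional bounds (Section 2.2). The results are as follows.

1. *A formula for the experimental cost.* For unconstrained problems with a regular model, Theorem 2.1 gives the minimax number of experiments for every spectrum and every noise level, with no logarithmic gap.
2. *An algorithm that attains it.* Multi-Rate D-MA re-measures direction $i$ with a period of order $\log(2+1/\sigma_i)$. It converges geometrically to any prescribed accuracy, also under convex constraints. Without noise, all its experiments are feasible (Theorem 3.1).
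3. *A criterion for dimension independence.* Without noise or constraints, the cost per digit of accuracy is bounded uniformly in the number of inputs if and only if $\sum_i1/\log(2+1/\sigma_i)<\infty$ (Corollary 5.1).
4. *A limit of basic D-MA.* Measuring one fixed set of directions at every iteration can be suboptimal by an unbounded factor, however the set is chosen (Corollary 5.2).

The main difficulty is to prove that the costs of the directions *add up*. An experiment can perturb all directions, with very different amplitudes, and returns a real number of unlimited precision. It might therefore serve several groups of directions at once. Applying the isotropic lower bound to a subspace only gives the cost of the most expensive group, which is too weak for the first and third results. Lemma 4.1 supplies the missing argument.

Section 2 formulates the problem and states the main theorem. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 works out the consequences for typical spectra, and Section 6 concludes.

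## 2 RTO with Directional Uncertainty

### 2.1 Plant, model and experiments

The plant problem is

$$u_{\rm p}^*:=\arg\min_{u\in\mathbb R^{n_u}}\phi_{\rm p}(u)\quad\text{subject to}\quad g_{{\rm p},j}(u)\le0,\quad j=1,\dots,n_g. \tag{2.1}$$

Twice continuously differentiable models $\phi$ and $g_j$ are known. The mismatch functions $h_0:=\phi_{\rm p}-\phi$ and $h_j:=g_{{\rm p},j}-g_j$ are unknown.

An *experiment* applies an arbitrary input $u$ and returns the plant cost and constraints, each with independent $\mathcal N(0,s^2)$ noise, where $s\ge0$ is known. Subtracting the model gives noisy values $\tilde h_j(u)$. The initial operating point is $u_0=0$. Norms are Euclidean or spectral, and logarithms are natural.

### 2.2 Description of the mismatch

Costello et al. (2014, Section 3.2) compute the decomposition $U\Sigma V^\top$ of the scaled parametric sensitivity of the Lagrangian gradient. To first order, this places the gradient error at the nominal optimum in an ellipsoid with axes $U$. We keep the ellipsoid, dispense with the parameters, and assume that the same ellipsoid also bounds the variation of the gradient error with $u$. The columns of $U$ are taken as coordinate axes.

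**Definition 2.1** (Mismatch Class). *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{n_u})$ with $\sigma_1\ge\dots\ge\sigma_{n_u}>0$. The class $\mathcal H(\Sigma)$ consists of the $C^2$ functions $h$ such that*

$$\|\Sigma^{-1}\nabla h(0)\|\le1,\qquad\|\Sigma^{-1}\nabla^2h(u)\|\le1\quad\text{for all }u. \tag{2.2}$$

Thus $\Sigma^{-1}\nabla h$ is 1-Lipschitz, and $\|\Sigma^{-1}\nabla h(u)\|\le1+\|u\|$. No functional form is imposed on $h$.

**Property 2.1.** *If $A$ is symmetric and $\|\Sigma^{-1}A\|\le1$, then $\|Av\|\le\|\Sigma v\|$ for all $v$, and $\|\Sigma^{-1/2}A\Sigma^{-1/2}\|\le1$. In particular, $\|A\|\le\sigma_1$ and $|A_{ii}|\le\sigma_i$.*

The first claim follows by transposition. The second holds because $\Sigma^{-1/2}A\Sigma^{-1/2}$ is symmetric and similar to $\Sigma^{-1}A$.

We fix a conditioning parameter $\kappa\ge2$ and assume throughout that $\sigma_1\le\kappa$. The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

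**Definition 2.2** (Admissible Plant). *A plant is admissible if:*

1. *$h_0,\dots,h_{n_g}\in\mathcal H(\Sigma)$;*
2. *$\phi_{\rm p}$ is $(1/\kappa)$-strongly convex and each $g_{{\rm p},j}$ is convex;*
3. *$g_{{\rm p},j}(0)\le-1/\kappa$ for all $j$, and $\phi_{\rm p}(0)-\phi_{\rm p}(u_{\rm p}^*)\le\kappa$.*

### 2.3 The experimental cost

A *scheme* is any measurable, possibly randomized rule that chooses experiments on the basis of earlier results and then returns a point $\hat u$. It knows the model, $\Sigma$, $\kappa$, $s$ and $\varepsilon$, and its computations are free.

Let $N(\varepsilon)$ be the least budget of experiments with which some scheme returns, for every admissible plant and with probability at least $3/4$, a feasible $\hat u$ with $\phi_{\rm p}(\hat u)-\phi_{\rm p}(u_{\rm p}^*)\le\varepsilon^2$.

**Definition 2.3** (Regular Model). *The model is regular if $n_g=0$, $\phi$ is $(2/\kappa)$-strongly convex, and $\|\nabla\phi(u)-u\|\le\kappa\|u\|^2$ for $\|u\|\le1$.*

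The last condition holds if $u_0$ is the model optimum, the inputs are scaled so that the model Hessian there is the identity, and this Hessian is $2\kappa$-Lipschitz on the unit ball.

Put $\ell_i:=\log(2+1/\sigma_i)$ and, for $0<\varepsilon<1$,

$$r(\varepsilon):=\#\{i:\sigma_i>\varepsilon\},\qquad D(\varepsilon):=\sum_{i\le r(\varepsilon)}\frac{\log(1/\varepsilon)}{\ell_i},\qquad T(\varepsilon):=\sum_{i\le r(\varepsilon)}\sigma_i,$$

$$F(\varepsilon):=D(\varepsilon)+\frac{s^2\,T(\varepsilon)^2}{\varepsilon^4}. \tag{2.3}$$

**Theorem 2.1** (Minimal Experimental Cost). *There are constants $C\ge1$ and $\varepsilon_0>0$, depending only on $\kappa$, such that for every $n_u$, every $\Sigma$ with $\sigma_1\le\kappa$, every regular model, every $s\ge0$ and every $0<\varepsilon\le\varepsilon_0$,*

$$\frac1C\,F(C\varepsilon)\;\le\;N(\varepsilon)\;\le\;C\,F(\varepsilon/C). \tag{2.4}$$

The upper bound is proved in Section 3 and does not use regularity. The lower bound is proved in Section 4.

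## 3 Multi-Rate Directional Modifier Adaptation

### 3.1 Basic idea

A modifier measured in direction $i$ at distance $d$ from the optimum is in error by at most $\sigma_id$ at the optimum. It remains usable until the distance has shrunk by the factor $\sigma_i$, which takes about $\log(1/\sigma_i)$ iterations. Weakly uncertain directions can therefore be measured rarely, without being discarded.

Unequal update frequencies and stored partial derivatives are familiar in coordinate descent (Nesterov, 2012; Liang et al., 2026). Here the stored quantities are derivatives of the mismatch, and the periods are logarithmic in $\sigma_i$. Feasibility is obtained with quadratic upper-bounding functions, as in Marchetti et al. (2017).

### 3.2 Gradient estimation

The estimator uses simultaneous perturbations (Spall, 1992) taken from a Hadamard matrix (Bhatnagar et al., 2003). We randomize the design and scale it with $\Sigma$.

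Let $N\ge2$ be a power of two, let $1\le r\le\min\{N/2,n_u\}$, and let $\gamma>0$. Choose an ordered set of $r$ distinct columns of an $N\times N$ Hadamard matrix uniformly at random, and multiply them by independent random signs. Call the resulting rows $\xi^1,\dots,\xi^N\in\{\pm1\}^r$. Put

$$d_i:=\sqrt{\gamma/\sigma_i},\qquad v(\xi):=(d_1\xi_1,\dots,d_r\xi_r,0,\dots,0).$$

Run the $2N$ experiments $u\pm v(\xi^a)$ and compute

$$\hat\lambda_i:=\frac1{2Nd_i}\sum_{a=1}^N\xi_i^a\,\big[\tilde h(u+v(\xi^a))-\tilde h(u-v(\xi^a))\big],\qquad i\le r. \tag{3.1}$$

**Proposition 3.1** (Estimation Error). *Let $h\in\mathcal H(\Sigma)$ and $T_r:=\sigma_1+\dots+\sigma_r$. If $s=0$, then $|\hat\lambda_i-\partial_ih(u)|\le r\sqrt{\gamma\sigma_i}/2$. If $s>0$ and $\gamma=s/(4\sqrt N)$, then*

$$\mathbb E\sum_{i\le r}\big(\hat\lambda_i-\partial_ih(u)\big)^2\le\frac{4sT_r}{\sqrt N}. \tag{3.2}$$

*Proof.* For $\xi\in[-1,1]^r$ and $v=v(\xi)$, let

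$$R(\xi):=\tfrac12[h(u+v)-h(u-v)]-\nabla h(u)^\top v.$$

The columns of the design are orthogonal. Hence the error in $\hat\lambda_i$ is $(Nd_i)^{-1}\sum_a\xi^a_iR(\xi^a)$, plus a noise term that, given the design, is centered with variance $s^2/(2Nd_i^2)$. Property 2.1 gives $|R|\le v^\top\Sigma v/2\le\gamma r/2$, which settles the case $s=0$.

*Bias.* We have $\partial R/\partial\xi_i=d_iq_i(\xi)$, where

$$q(\xi):=\tfrac12[\nabla h(u+v)+\nabla h(u-v)]-\nabla h(u)=Av,\qquad A:=\tfrac12\int_0^1[\nabla^2h(u+tv)-\nabla^2h(u-tv)]\,dt.$$

Property 2.1 gives $\|q\|^2\le\gamma T_r$, $\|\Sigma^{-1/2}q\|^2\le\gamma r$ and $|\partial q_i/\partial\xi_i|\le\sigma_id_i$.

At a vertex $\xi$, let $\Delta_iR(\xi)$ be half the difference between the values of $R$ with $\xi_i$ set to $+1$ and to $-1$. Then $\Delta_iR/d_i$ is the average of $q_i$ along an edge of the cube, so $|\Delta_iR/d_i-q_i(\xi)|\le\sigma_id_i$. By the triangle inequality,

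$$\sum_i(\Delta_iR/d_i)^2\le4\gamma T_r,\qquad\sum_i(\Delta_iR)^2\le4\gamma^2r. \tag{3.3}$$

Each row is uniform on $\{\pm1\}^r$, and $\mathbb E[\xi_iR]=\mathbb E[\Delta_iR]$. The squared biases therefore sum to at most $4\gamma T_r$. Since $R$ is odd, the Poincaré inequality $\operatorname{Var}R\le\mathbb E\sum_i(\Delta_iR)^2$ (O'Donnell, 2014, Chapter 2) also gives $\mathbb ER^2\le4\gamma^2r$.

*Variance.* Two distinct rows of a Hadamard matrix agree in exactly $N/2$ places. Hence, for $a\ne a'$, we have $\xi^{a'}_i=\xi^a_i\pi_i$, where $\pi$ is independent of $\xi^a$ and is a sample without replacement from $N/2$ plus signs and $N/2$ minus signs.

For $S\subset\{1,\dots,r\}$, the mean of $\prod_{i\in S}\pi_i$ is the coefficient of $x^{|S|}$ in $(1-x^2)^{N/2}$, divided by $\binom N{|S|}$. It vanishes when $|S|$ is odd. When $2\le|S|=2m\le N/2$, its modulus is

$$\prod_{t=1}^m\frac{2t-1}{N-2t+1}\le\frac1{N-1}.$$

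Expanding a function $f$ on the cube in the monomials $\prod_{i\in S}\xi_i$, we obtain $\operatorname{Cov}(f(\xi^a),f(\xi^{a'}))\le\operatorname{Var}f/(N-1)$. The average of $f$ over the rows thus has variance at most $2\,\mathbb Ef^2/N$.

Take $f=\xi_iR$ and use $\sum_id_i^{-2}=T_r/\gamma$. The left side of (3.2) is at most

$$4\gamma T_r+\Big(8\gamma^2r+\frac{s^2}2\Big)\frac{T_r}{\gamma N}\le8\gamma T_r+\frac{s^2T_r}{2\gamma N}=\frac{4sT_r}{\sqrt N}.\qquad\square$$

### 3.3 The algorithm

Given $0<\varepsilon\le1$, define

$$\alpha:=\frac1{100\kappa^4},\qquad c_0:=\frac\alpha{10},\qquad\beta_k:=\Big(1-\frac\alpha2\Big)^k,\qquad\delta_k:=\frac{\alpha\beta_k}{10\kappa}.$$

Let $K$ be the least integer with $4\kappa\beta_K\le\varepsilon^2$. Put $\bar T:=T(c_0\varepsilon)$ if $n_g=0$, and $\bar T:=(n_g+1)(1+T(c_0\varepsilon))$ otherwise. The noise budget of iteration $k$ is

$$w_k:=\frac{C_1s^2\bar T^2}{\varepsilon^2\beta_k},$$

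where $C_1$ depends only on $\kappa$ and is fixed in the proof below.

---

**Algorithm: Multi-Rate Directional Modifier Adaptation**

**Initialize:** Set $u_0=0$ and $\lambda_0=\dots=\lambda_{n_g}=0\in\mathbb R^{n_u}$. Retain the first $r:=r(c_0\varepsilon)$ directions. Give direction $i$ the period $p_i$, the largest number in $\{1,2,4,\dots\}$ not exceeding $\max\{1,\log(c_0/\sigma_i)\}$.

**for** $k=0\to K-1$

1. The retained directions with $p_i\mid k$ are *due*. They form an initial segment $1,\dots,m_k$. Let $N_k$ be the least number in $\{1,2,4,\dots\}$ with $N_k\ge\max\{2m_k,w_k\}$, and put $r_k:=\min\{r,\lfloor N_k/2\rfloor\}$.

2. If $r_k\ge1$, run the design of Section 3.2 at $u_k$ with parameters $N_k$ and $r_k$. For each $j$, overwrite the first $r_k$ entries of $\lambda_j$ with the estimates (3.1) for $h_j$. Keep the other entries.

3. If $n_g\ge1$, run $N_k$ experiments at $u_k$ and let $b_j$ be the average of $\tilde h_j(u_k)$.

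4. Let $u_{k+1}$ minimize $\phi_{{\rm m},k}$ subject to $g_{{\rm m},k,j}\le-2\delta_k$ for all $j$, where
$$\begin{aligned}\phi_{{\rm m},k}(u)&:=\phi(u)+\lambda_0^\top(u-u_k)+\kappa\|u-u_k\|^2,\\ g_{{\rm m},k,j}(u)&:=g_j(u)+b_j+\lambda_j^\top(u-u_k)+\kappa\|u-u_k\|^2.\end{aligned}$$
If this problem is infeasible, set $u_{k+1}=u_k$.

**end**

Return $u_K$.

---

Since $\nabla^2h_j\preceq\kappa I$, the problem in Step 4 has a strongly convex cost and convex constraints.

If $s>0$, Step 2 uses $\gamma=s/(4\sqrt{N_k})$. If $s=0$, it uses a $\gamma$ so small that Proposition 3.1 bounds the total squared error of the batch by $\kappa\delta_K/(5K)$, and that every applied perturbation $v$ satisfies

$$g_j(u_k+v)-g_j(u_k)+\kappa(1+\|u_k\|+\|v\|)\|v\|\le\delta_k\quad\text{for all }j. \tag{3.4}$$

Both requirements involve known quantities only.

**Theorem 3.1** (Convergence, Feasibility and Cost). *For every admissible plant, with probability at least $3/4$,*

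$$g_{{\rm p},j}(u_k)\le-\delta_k\ \text{ for all }j,\qquad\phi_{\rm p}(u_k)-\phi_{\rm p}(u^*_{\rm p})\le4\kappa\beta_k,\qquad k=0,\dots,K. \tag{3.5}$$

*If $s=0$, then (3.5) holds with certainty and every experiment satisfies the plant constraints. The number of experiments is at most $C\,F(c_0\varepsilon)$ if $n_g=0$. If $n_g\ge1$, it is at most*

$$C\Big[D(c_0\varepsilon)+\log\frac2\varepsilon+\frac{s^2\bar T^2}{\varepsilon^4}\Big]. \tag{3.6}$$

*Proof.* *Number of experiments.* Iteration $k$ uses at most $6(2m_k+w_k)$ experiments, plus one if $n_g\ge1$. We have $K\le C\log(2/\varepsilon)$ and $p_i\ge\ell_i/C$. Also, $\ell_i\le2\log(1/(c_0\varepsilon))$ for $i\le r$. Hence

$$\sum_{k<K}m_k=\sum_{i\le r}\lceil K/p_i\rceil\le C\,D(c_0\varepsilon).$$

Since $\beta_k>\varepsilon^2/(4\kappa)$ for $k<K$, a geometric sum gives $\sum_{k<K}w_k\le Cs^2\bar T^2/\varepsilon^4$.

*Measurement errors.* Fix $k$. For $i\le r$, let $t(i)\le k$ be the last iteration at which direction $i$ was measured. These times are deterministic, and $k-t(i)<p_i$. Put

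$$E_{k,j}:=\sum_{i\le r}\big(\lambda_{j,i}-\partial_ih_j(u_{t(i)})\big)^2.$$

We show that, with probability at least $3/4$,

$$E_{k,j}\le\kappa\delta_k/5\quad(j\ge0),\qquad|b_j-h_j(u_k)|\le\delta_k/2\quad(j\ge1),\qquad\text{for all }k<K. \tag{3.7}$$

For $s=0$ this holds with certainty by the choice of $\gamma$, and for $\bar T=0$ it is trivial.

Otherwise, note that $t(i)<t\le k$ implies $r_t<i\le r_{t(i)}$, and so $N_t<N_{t(i)}$. The batches still in use at iteration $k$ therefore have distinct sizes, each a power of two and at least $N_k$. Summing (3.2) over these batches gives

$$\mathbb EE_{k,j}\le\frac{14\,s\,T(c_0\varepsilon)}{\sqrt{w_k}}.$$

Moreover, $\mathbb E|b_j-h_j(u_k)|\le s/\sqrt{w_k}$. By Markov's inequality, (3.7) fails with probability at most

$$C\sum_{k<K}\frac{s\bar T}{\beta_k\sqrt{w_k}}=\frac C{\sqrt{C_1}}\sum_{k<K}\frac{\varepsilon}{\sqrt{\beta_k}}.$$

The last sum is bounded in terms of $\kappa$, so this is at most $1/4$ for a suitable $C_1$.

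From now on we assume (3.7) and prove (3.5) by induction. It holds at $k=0$. Suppose that it holds up to some $k<K$.

*Accuracy of the modifiers.* Strong convexity and feasibility give $\|u^*_{\rm p}\|^2\le2\kappa^2$, and $\|u_t-u_{\rm p}^*\|^2\le8\kappa^2\beta_t$ for $t\le k$. Hence $\|u_t-u_k\|^2\le32\kappa^2\beta_t$ and $1+\|u_k\|\le7\kappa$. In the directions that are never measured,

$$\sum_{i>r}\partial_ih_j(u_k)^2\le49\kappa^2c_0^2\varepsilon^2\le196\kappa^3c_0^2\beta_k\le\kappa\delta_k/5.$$

A direction of age $a=k-t(i)\ge1$ has $p_i>a$, and hence $\sigma_i\le c_0e^{-a}$. Group the directions by age, and use the Lipschitz property of $\Sigma^{-1}\nabla h_j$ together with $\beta_{k-a}\le2^a\beta_k$. This gives

$$\sum_{i\le r}\big(\partial_ih_j(u_{t(i)})-\partial_ih_j(u_k)\big)^2\le32\kappa^2c_0^2\beta_k\sum_{a\ge1}(2e^{-2})^a\le\kappa\delta_k/5.$$

With (3.7), we obtain $\|\lambda_j-\nabla h_j(u_k)\|^2\le(1+2+2)\kappa\delta_k/5=\kappa\delta_k$. Taylor's formula and Young's inequality now yield, for all $u$,

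$$g_{{\rm p},j}(u)-\delta_k\le g_{{\rm m},k,j}(u)\le g_{{\rm p},j}(u)+\delta_k+2\kappa\|u-u_k\|^2. \tag{3.8}$$

The same inequalities relate $\phi_{\rm p}$ and $\phi_{{\rm m},k}+h_0(u_k)$.

*Progress.* Consider $x:=(1-\alpha)u_k+\alpha(1-\beta_k)u_{\rm p}^*+\alpha\beta_ku_0$. By convexity,

$$g_{{\rm p},j}(x)\le-\alpha\beta_k/\kappa=-10\delta_k,\qquad\phi_{\rm p}(x)-\phi_{\rm p}(u_{\rm p}^*)\le4\kappa\beta_k-3\alpha\kappa\beta_k.$$

Also, $\|x-u_k\|^2\le18\alpha^2\kappa^2\beta_k$, so $2\kappa\|x-u_k\|^2\le4\delta_k$. By (3.8), $x$ is feasible in Step 4. Using (3.8) again, $g_{{\rm p},j}(u_{k+1})\le-\delta_k\le-\delta_{k+1}$, and

$$\phi_{\rm p}(u_{k+1})-\phi_{\rm p}(u^*_{\rm p})\le4\kappa\beta_k-3\alpha\kappa\beta_k+6\delta_k\le4\kappa\beta_{k+1}.$$

This completes the induction.

Finally, the left side of (3.4) bounds $g_{{\rm p},j}(u_k+v)-g_{{\rm p},j}(u_k)$. All experiments are therefore feasible when $s=0$. $\square$

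This proves the upper bound in Theorem 2.1. Note that, without noise, (3.6) does not depend on the number of constraints.

## 4 A Lower Bound for Every RTO Scheme

Throughout this section the model is regular, and $\varepsilon$ is small enough in terms of $\kappa$.

### 4.1 Reduction to a location problem

Put $\bar\Sigma:=\Sigma/\kappa^2$, with entries $\bar\sigma_i\le1/\kappa$, and put $\eta:=2\kappa^2\varepsilon$. For $h\in\mathcal H(\bar\Sigma)$, the plant $\phi_{\rm p}=\phi+h$ is $(1/\kappa)$-strongly convex. Its initial loss is at most $\kappa\|\nabla h(0)\|^2/2\le\kappa$, so it is admissible.

Let $x(h)$ be the unique solution of $x+\nabla h(x)=0$. We call $h$ a *test function* if $h\in\mathcal H(\bar\Sigma)$ and $\|x(h)\|^2\le\varepsilon$. For a test function and $x=x(h)$,

$$\|u^*_{\rm p}-x\|\le\kappa\|\nabla\phi_{\rm p}(x)\|=\kappa\|\nabla\phi(x)-x\|\le\kappa^2\varepsilon.$$

A loss of at most $\varepsilon^2$ implies $\|\hat u-u^*_{\rm p}\|\le\sqrt{2\kappa}\,\varepsilon$, and therefore

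$$\|\hat u-x(h)\|\le\eta. \tag{4.1}$$

Given any distribution on test functions, we can fix the seed and the noise sequence of a successful scheme by averaging. This leaves a deterministic rule that achieves (4.1) with probability at least $3/4$ from $N(\varepsilon)$ exact values of $h$.

Two facts on Gaussian vectors will be used. First, after adaptively chosen linear observations, the conditional law of a Gaussian vector is Gaussian, with the covariance it would have if the same functionals had been fixed in advance. Each scalar observation subtracts a positive semidefinite matrix of rank at most one from the covariance. This follows by conditioning one step at a time.

Second, suppose that $X\in\mathbb R^n$ is Gaussian and has at least $m$ covariance eigenvalues that are at least $\mu>0$. Then, for all $y$ and $\tau>0$,

$$\mathbb P\big(\|X-y\|\le\tau\sqrt n\big)\le e^{n/2}\,\mathbb E\,e^{-\|X-y\|^2/(2\tau^2)}\le e^{n/2}(\tau^2/\mu)^{m/2}. \tag{4.2}$$

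### 4.2 The cost of the number of directions and of the noise

The first two bounds use standard arguments. The second is Assouad's method (Tsybakov, 2009), applied as in Shamir (2013) but with a different length scale in each direction.

**Proposition 4.1** (Number of Directions). *$N(\varepsilon)\ge r(200\kappa^2\eta)/2$.*

*Proof.* Let $r:=r(200\kappa^2\eta)\ge1$, so that $\bar\sigma_r>200\eta$. Take $h(u)=-x^\top u$, where $x=100\eta\,\omega/\sqrt r$ and $\omega$ is standard Gaussian on the first $r$ coordinates. Condition on $\|\omega\|^2\le4r$, an event of probability at least $3/4$. Then $h$ is a test function, with $x(h)=x$.

Before this conditioning, $r/2$ or fewer values leave at least $r/2$ unit eigenvalues in the covariance of $\omega$. By (4.2) with $\tau=1/100$, the conditional probability of (4.1) is at most $\frac43(e/100)^{r/2}<\frac34$. $\square$

**Proposition 4.2** (Noise). *$N(\varepsilon)\ge s^2\,T(3\kappa^2\eta)^2/(C\varepsilon^4)$.*

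*Proof.* Assume $s>0$ and $r:=r(3\kappa^2\eta)\ge1$. Put $\gamma:=9\eta^2/\sum_{i\le r}\bar\sigma_i$ and $d_i:=\sqrt{\gamma/\bar\sigma_i}$. Fix $\psi\in C^2(\mathbb R)$ with $\psi(t)=t$ on $[-1,1]$, $|\psi|\le2$ and $|\psi''|\le1$. For $\omega$ uniform on $\{\pm1\}^r$, let

$$h(u):=-\gamma\sum_{i\le r}\omega_i\,\psi(u_i/d_i).$$

Then $x=x(h)$ has entries $\omega_i\bar\sigma_id_i$ and norm $3\eta<\bar\sigma_r$, and $\nabla h(0)=-x$. The Hessian is diagonal, with entries bounded by $\bar\sigma_i$. Hence $h$ is a test function.

Changing one sign changes $h$ by at most $4\gamma$ everywhere. For $N$ adaptive noisy experiments, the two laws of the data thus have Kullback-Leibler divergence at most $8N\gamma^2/s^2$. Suppose that $N\le s^2/(400\gamma^2)$. Pinsker's inequality then bounds their total variation distance by $1/10$, so the sign of $\hat u_i$ differs from $\omega_i$ with probability at least $0.45$.

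The fraction of $\|x\|^2$ carried by wrong signs lies in $[0,1]$ and has mean at least $0.45$. It therefore exceeds $1/5$ with probability at least $5/16>1/4$, and in that case $\|\hat u-x\|^2\ge9\eta^2/5>\eta^2$. It follows that $N(\varepsilon)>s^2/(400\gamma^2)$. $\square$

### 4.3 The costs of different scales add up

Consider $J$ *blocks*. Block $j$ has a dimension $n_j\ge1$, a depth $K_j\ge1$ and a scale $L_j$, where

$$L_1\ge400,\qquad L_{j+1}\ge400L_j,\qquad n_1+\dots+n_{j-1}\le n_j/8. \tag{4.3}$$

Put $M_j:=e^{5L_j}$ and $W:=\sum_jn_jK_j$.

We define a game with state $X=(X_1,\dots,X_J)$, where $X_j\in\mathbb R^{n_j}$. Let the $\omega_{j,k}\in\mathbb R^{n_j}$ be independent standard Gaussian vectors. Initially $X_j=\omega_{j,1}$. There are two kinds of moves, made in an order fixed in advance.

- *Observation.* The player chooses, on the basis of the past, a linear functional of the vectors $\omega_{j,k}$ drawn so far, and learns its exact value.
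- *Promotion of block $j$.* The player guesses $X_j$. The guess is *correct* if it is within $e^{-3L_j}\sqrt{n_j}$ of $X_j$. The next vector $\omega_{j,k}$ is then drawn, and $X_j$ is replaced by $M_jX_j+\omega_{j,k}$.

There are $N$ observations, and block $j$ is promoted $K_j$ times.

Information can pass between blocks in this game. An observation of a promoted state determines the previous state very accurately. It thereby sharpens what earlier, mixed observations say about other blocks. The lemma shows that this transfer is limited.

**Lemma 4.1** (Additivity). *If $N\le W/2$, then every strategy makes all its guesses correctly with probability at most $e^{-99W}$.*

*Proof.* We give the player more information. Immediately after each guess of $X_j$, we reveal $Z$, equal to $X_j$ plus an independent standard Gaussian vector. Let $\Gamma$ be the conditional covariance of the current state. The revealed vectors ensure that, at all times,

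$$\Gamma_{jj}\preceq(M_j^2+1)I. \tag{4.4}$$

*A potential.* Let the $\zeta_j$ be independent and uniform on $[0,L_j]$. They play no part in the game. Put

$$\theta_j:=\tfrac12e^{-\zeta_1-\dots-\zeta_j},\qquad\Theta:=\operatorname{diag}(\theta_1I_{n_1},\dots,\theta_JI_{n_J}).$$

By (4.3), $2e^{-3L_j}\le\theta_j\le1/2$. Write $\operatorname{ind}$ for the number of negative eigenvalues, and define

$$\Phi:=\mathbb E_\zeta\operatorname{ind}(\Gamma-\Theta).$$

Initially $\Phi=0$, and always $\Phi\ge0$. An observation changes $\Gamma$ by a matrix of rank at most one, so it increases $\Phi$ by at most one.

Now consider a promotion of block $j$. Let $\nu$ be the number of eigenvalues of $\Gamma_{jj}$, just before the guess, that are at most $e^{-3L_j}$. Let $\Gamma^+$ and $\Phi^+$ be the values after the promotion. We claim that

$$\Phi^+\le\Phi-\nu+n_j/4. \tag{4.5}$$

Let $Y:=(X_{j+1},\dots,X_J)$, and let $\Gamma_Y$ and $\Theta_Y$ be the corresponding submatrices. If $j=J$, the terms involving $Y$ are absent. We use the fact that the index of a symmetric matrix is the index of an invertible diagonal block plus that of its Schur complement (Haynsworth, 1968).

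*Before the promotion.* Let $X'\in\mathbb R^\nu$ be the coordinates of $X_j$ along the eigenvectors counted by $\nu$. Put $A:=\operatorname{Cov}(X')\preceq\frac12\theta_jI$ and $B:=\operatorname{Cov}(X',Y)$. Restricting the quadratic form $\Gamma-\Theta$ to the coordinates $(X',Y)$ gives

$$\operatorname{ind}(\Gamma-\Theta)\ge\nu+\operatorname{ind}(P-\Theta_Y),\qquad P:=\Gamma_Y+B^\top(\theta_jI-A)^{-1}B. \tag{4.6}$$

By the Cauchy-Schwarz inequality, $B^\top B\preceq\|A\|\,\Gamma_Y$. Hence $\Gamma_Y\preceq P\preceq2\Gamma_Y$.

*After the promotion.* Deleting blocks $1,\dots,j-1$ from $\Gamma^+-\Theta$ lowers its index by at most $n_j/8$. Its $j$th diagonal block is

$$M_j^2\operatorname{Cov}(X_j\mid Z)+(1-\theta_j)I\succ0,$$

where $X_j$ is the state before the promotion. Therefore

$$\operatorname{ind}(\Gamma^+-\Theta)\le n_j/8+\operatorname{ind}(Q-\Theta_Y), \tag{4.7}$$

where $Q-\Theta_Y$ is the Schur complement of that block.

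The matrix $Q$ is the covariance that $Y$ would have after observing both $Z$ and a copy of $X_j$ corrupted by independent noise of variance $(1-\theta_j)/M_j^2$. These two observations are equivalent to a single one of precision $p:=1+M_j^2/(1-\theta_j)\le1+2M_j^2$. Thus

$$Q=\Gamma_Y-\Gamma_{Yj}(\Gamma_{jj}+I/p)^{-1}\Gamma_{jY}.$$

Since $\Gamma\succeq0$, we can write $\Gamma_{jY}=\Gamma_{jj}^{1/2}G$ with $G^\top G\preceq\Gamma_Y$. It follows that

$$\frac{\Gamma_Y}{1+p\|\Gamma_{jj}\|}\preceq Q\preceq\Gamma_Y.$$

Together with (4.4), this gives

$$Q\preceq P\preceq M_j^5\,Q,\qquad\operatorname{rank}(P-Q)\le2n_j. \tag{4.8}$$

*Averaging over the threshold.* Fix all $\zeta_i$ except $\zeta_{j+1}$. The matrices $P$ and $Q$ do not depend on $\zeta_{j+1}$, whereas $\Theta_Y=e^{-\zeta_{j+1}}\Theta'$ with $\Theta'$ fixed. Put $\tilde P:=\Theta'^{-1/2}P\,\Theta'^{-1/2}$, and define $\tilde Q$ in the same way. Then $\operatorname{ind}(P-\Theta_Y)$ is the number of eigenvalues of $\tilde P$ below $e^{-\zeta_{j+1}}$, and likewise for $Q$.

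By (4.8), $\tilde P$ and $\tilde Q$ have the same range. Taking determinants on that range,

$$\int_{-\infty}^{\infty}\big[\operatorname{ind}(Q-e^{-\zeta}\Theta')-\operatorname{ind}(P-e^{-\zeta}\Theta')\big]\,d\zeta=\log\frac{\det\tilde P}{\det\tilde Q}\le2n_j\log M_j^5=50\,n_jL_j.$$

The inequality holds because $\tilde Q^{-1/2}\tilde P\tilde Q^{-1/2}$ has at most $2n_j$ eigenvalues different from one, and none exceeds $M_j^5$. The integrand is nonnegative. Its average over $[0,L_{j+1}]$ is therefore at most $50n_jL_j/L_{j+1}\le n_j/8$. With (4.6) and (4.7), this proves (4.5).

*Conclusion.* Summing over all moves gives $\sum\nu\le N+W/4$, where the sum runs over the promotions. Hence, along every history,

$$\sum(n_j-\nu)\ge W/4.$$

By (4.2) with $\tau=\mu=e^{-3L_j}$, a guess is correct with conditional probability at most $\exp(n_j/2-400(n_j-\nu))$. Since $\nu$ is determined by the past, the product

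$$\prod_{\text{promotions}}\mathbf 1\{\text{correct}\}\,\exp\big(400(n_j-\nu)-n_j/2\big)$$

has expectation at most one. When all guesses are correct, this product is at least $e^{100W-W/2}\ge e^{99W}$. $\square$

### 4.4 Plants that force the game

We now build plants from nested local perturbations, the kind of construction used by Dorn et al. (2026) in the isotropic case. Put $\Lambda:=\log(1/\varepsilon)$.

**Proposition 4.3** (Repeated Measurements). *Consider disjoint blocks of coordinates whose sizes $n_j$ and scales $L_j\le\Lambda/80$ satisfy (4.3). Assume that $\bar\sigma_i\ge e^{-L_j}$ for all $i$ in block $j$. Then*

$$N(\varepsilon)\ge\frac1{80}\sum_j\frac{n_j\Lambda}{L_j}. \tag{4.9}$$

*The bound holds even if $h$ depends only on the coordinates in the blocks, and even if an experiment may return one exact directional derivative in place of a value.*

*Proof.* Put $K_j:=\lfloor\Lambda/(20L_j)\rfloor-1$, so that $K_j\ge\Lambda/(40L_j)$. It suffices to rule out success with $N\le W/2$ experiments.

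*Construction.* We work in one block and drop the index $j$. Let

$$a_k:=\sqrt\varepsilon\,M^{-k},\qquad\rho_k:=e^{2L}a_k,\qquad S_k:=\frac1{\sqrt n}\sum_{t=1}^ka_t\omega_t,\qquad S_0:=0.$$

For $k=1,\dots,K+1$, fix a maximal $(\rho_k/8)$-separated subset of $\mathbb R^n$ that contains $0$, and call it the $k$th net. Let $z_k$ be the point of this net nearest to $S_{k-1}$, with ties broken by a fixed rule. Thus $z_1=0$ and $\|z_k-S_{k-1}\|\le\rho_k/8$. Let $\mathcal B_k$ be the open ball with center $z_k$ and radius $\rho_k$.

Fix a radial $C^2$ function $\chi:\mathbb R^n\to[0,1]$ that equals one for $\|y\|\le1/2$, vanishes for $\|y\|\ge1$, and satisfies $\|\nabla\chi\|,\|\nabla^2\chi\|\le100$. The block contributes the function

$$y\mapsto-\sum_{k=1}^K\frac{a_k}{\sqrt n}\,\omega_k^\top(y-z_k)\,\chi\Big(\frac{y-z_k}{\rho_k}\Big), \tag{4.10}$$

and $h$ is the sum of these contributions over the blocks.

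Let $\Omega$ be the event that $\|\omega_{j,k}\|\le2\sqrt{n_j}$ for all $j$ and all $k\le K_j$. By Markov's inequality and independence, $\mathbb P(\Omega)\ge(3/4)^W$. The distribution of plants is the law of $h$ conditioned on $\Omega$.

*On $\Omega$, $h$ is a test function.* We have $\|S_K-S_{k-1}\|\le4a_k\le\rho_k/8$, and hence

$$\|z_k-S_K\|\le\rho_k/4,\qquad k=1,\dots,K+1. \tag{4.11}$$

Consequently, $\mathcal B_{k+1}$ lies in the ball with center $z_k$ and radius $\rho_k/2$, on which the $k$th term of (4.10) is affine. At any point, at most one term therefore has a nonzero Hessian, and its norm is at most $600a_k/\rho_k\le e^{-L}$. Since $\nabla^2h$ is block diagonal, $\|\bar\Sigma^{-1}\nabla^2h\|\le1$.

The gradient of (4.10) has norm at most $404a_1\le404e^{-5L}$, which gives $\|\bar\Sigma^{-1}\nabla h(0)\|\le1$.

By (4.11), all terms are affine near $S_K$, where the gradient equals $-S_K$. The block components of $x(h)$ are thus the vectors $S_K$, and $\|x(h)\|^2\le16\varepsilon\sum_jM_j^{-2}\le\varepsilon$.

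*The record of a successful run.* Fix a deterministic rule with $N\le W/2$ experiments, and regard its output as query number $N+1$. The choice of $K$ gives $\rho_{K+1}\ge\varepsilon^{3/4}\ge2\eta$. On $\Omega$, an output satisfying (4.1) thus lies, in every block, in all the balls $\mathcal B_1,\dots,\mathcal B_{K+1}$.

For such a run, and for each block $j$ and each $k=1,\dots,K_j$, we record two items:

1. the first time at which the block component of a query lies in $\mathcal B_{k+1}$;
2. the position of $z_{k+1}$ in a fixed ordering of those points of the $(k+1)$th net that lie within $\rho_{k+1}$ of this component.

By a volume comparison, the second item has at most $17^{n_j}$ possible values.

The balls are nested, so the times in block $j$ are nondecreasing in $k$. They can be chosen in at most

$$\binom{N+K_j}{K_j}\le4^{n_jK_j}\,(1-4^{-n_j})^{-N-1}$$

ways, as follows from $\sum_m\binom{N+m}my^m=(1-y)^{-N-1}$. The $n_j$ are distinct, so $\prod_j(1-4^{-n_j})\ge2/3$. Also, $N+1\le W$. The number of possible records is therefore at most $(17\cdot4\cdot\frac32)^W=102^W$.

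*Each record defines a strategy.* Fix a record. We play the game of Section 4.3 by simulating the rule. After $k-1$ promotions of a block, its state is $\sqrt n\,S_k/a_k$. At each time $t=1,\dots,N+1$, proceed as follows.

1. Compute query $t$ from the earlier simulated answers.
2. For each pair $(j,k)$ with recorded time $t$, in lexicographic order, decode $z_{k+1}$ from the query and the recorded position. Use $0$ if the position is invalid. Promote block $j$ with the guess $\sqrt n\,z_{k+1}/a_k$.
3. If $t\le N$, answer the query using only the first term of (4.10) in each block and the terms whose centers have been decoded.

The answer in Step 3, whether a value or a directional derivative, is a linear functional of the Gaussian vectors already drawn, with known coefficients. It is therefore one observation. The order of the moves depends only on the record.

Suppose now that $\Omega$ occurs, that the true run succeeds, and that its record is the fixed one. By induction on $t$, the simulation reproduces the true run. Indeed, the decoded centers are the true ones, and every omitted term vanishes, together with its gradient, at the query. Every guess is then correct, because its error is at most

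$$\frac{\sqrt n\,\rho_{k+1}}{8a_k}\le e^{-3L}\sqrt n.$$

By Lemma 4.1 and a union bound over the records, the probability of success given $\Omega$ is at most $(4/3)^W102^We^{-99W}<3/4$. $\square$

*Proof of the lower bound in Theorem 2.1.* Let $L(i)$ be the least of the numbers $400,400^2,\dots$ with $\bar\sigma_i\ge e^{-L(i)}$. Then $L(i)\le C\ell_i$.

For $400^a\le\Lambda/80$, let class $a$ consist of the $m_a$ directions with $L(i)=400^a$. Discard class $a$ if it is empty or if $m_a<8(m_1+\dots+m_{a-1})$. Exchanging the order of summation gives

$$\sum_{a\text{ discarded}}\frac{m_a}{400^a}\le\frac8{399}\sum_a\frac{m_a}{400^a}.$$

The remaining classes satisfy (4.3). Proposition 4.3 therefore gives

$$\sum_{L(i)\le\Lambda/80}\frac\Lambda{L(i)}\le160\,N(\varepsilon).$$

Every other direction has $\Lambda/L(i)<80$. Put $\varepsilon':=200\kappa^2\eta=400\kappa^4\varepsilon$. With Proposition 4.1,

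$$D(\varepsilon')\le C\sum_{i\le r(\varepsilon')}\frac\Lambda{L(i)}\le C\big(160\,N(\varepsilon)+80\,r(\varepsilon')\big)\le320\,C\,N(\varepsilon).$$

Proposition 4.2 bounds the second term of $F(\varepsilon')$ by $CN(\varepsilon)$. Since $F$ is nonincreasing, one constant can be chosen for all of (2.4). $\square$

## 5 Consequences for the Design of RTO Schemes

All models in this section are regular, with the same $\kappa$.

### 5.1 Independence of the number of inputs

**Corollary 5.1** (Dimension-Free Convergence Speed). *Let $s=0$. Let $\kappa\ge\sigma_1\ge\sigma_2\ge\dots$ be an infinite positive sequence, and use its first $n_u$ terms in dimension $n_u$. Then $\sup_{n_u}N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$ if and only if*

$$\sum_{i=1}^\infty\frac1{\log(2+1/\sigma_i)}<\infty. \tag{5.1}$$

*Proof.* As $\varepsilon\downarrow0$, the ratio $\sup_{n_u}D(\varepsilon)/\log(1/\varepsilon)$ increases to the sum in (5.1). Apply Theorem 2.1. $\square$

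The condition is demanding. The spectrum $\sigma_i=e^{-i^2}$ satisfies it, but $\sigma_i=2^{-i}$ does not. For the latter, the isotropic lower bound on the first $m$ directions is of order $m\Lambda/\ell_m=O(\Lambda)$ for every $m$. The true cost, of order $\Lambda\log\Lambda$, only appears when the scales are added.

### 5.2 The price of a single rate

Basic D-MA fixes $n_r$ directions and measures all of them at every iteration. Accordingly, call a scheme *single-rate* if it fixes an $n_r$-dimensional subspace in advance, and if its only information at each iteration is the exact derivative of the plant cost along this subspace at one point. Each iteration is charged $n_r$ experiments. The rule that chooses the points is arbitrary.

**Corollary 5.2** (Single-Rate Schemes). *For $\varepsilon\le\varepsilon_0$, a single-rate scheme that succeeds in the sense of Section 2.3 is charged at least $r(C\varepsilon)\log(1/\varepsilon)/(C\ell_1)$ experiments.*

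*Proof.* Let $r:=r(2\kappa^2\eta)\ge1$. If $n_r<r$, some $x$ of norm $2\eta$ is supported on the first $r$ coordinates and orthogonal to the subspace. The test functions $\pm x^\top u$ give identical data, and (4.1) cannot hold for both. Hence $n_r\ge r$. The same argument shows that at least one iteration is needed.

If $L(1)\le\Lambda/80$, apply Proposition 4.3 to the single block formed by the first coordinate. An iteration then reveals at most one derivative of $h$. Thus, whether or not $L(1)\le\Lambda/80$, the number of iterations is at least $\Lambda/(80L(1))\ge\Lambda/(C\ell_1)$. $\square$

### 5.3 Typical spectra

Table 1 evaluates these results. The cost with noise is, in order of magnitude, the sum of the second and third columns.

**Table 1:** Orders of magnitude as $\varepsilon\to0$, with $\Lambda=\log(1/\varepsilon)$. Except in the first row, $n_u$ is large enough to include all singular values above $\varepsilon/C$. Constants may depend on $a$.

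| $\sigma_i$ | Minimal cost, $s=0$ | Noise term | Single-rate cost, at least |
|---|---|---|---|
| $1/2$ | $n_u\Lambda$ | $s^2n_u^2\,\varepsilon^{-4}$ | $n_u\Lambda$ |
| $i^{-a}$, $0<a<1$ | $\varepsilon^{-1/a}$ | $s^2\varepsilon^{-2-2/a}$ | $\varepsilon^{-1/a}\Lambda$ |
| $i^{-a}$, $a>1$ | $\varepsilon^{-1/a}$ | $s^2\varepsilon^{-4}$ | $\varepsilon^{-1/a}\Lambda$ |
| $2^{-i}$ | $\Lambda\log\Lambda$ | $s^2\varepsilon^{-4}$ | $\Lambda^2$ |
| $e^{-i^2}$ | $\Lambda$ | $s^2\varepsilon^{-4}$ | $\Lambda^{3/2}$ |

The first row agrees with the known isotropic rates. In every other row, without noise, single-rate schemes lose an unbounded factor. For polynomial decay, the whole noise-free run of Multi-Rate D-MA costs only a constant multiple of *one* gradient estimate in the retained directions.

## 6 Conclusions

For strongly convex, unconstrained problems with a regular model, the singular values by which D-MA ranks the input directions also determine the experimental cost of RTO. Up to constants, directions with $\sigma_i$ below the target accuracy can be ignored. Each remaining direction costs $1/\log(2+1/\sigma_i)$ experiments per digit of accuracy, and noise is paid for through the sum of the retained singular values. No adaptive or randomized scheme improves on this order, and a modifier-adaptation scheme attains it.

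The results have several limits. The matrix $\Sigma$ must be known and valid globally, which is more than a local sensitivity analysis certifies. The constants are large, and their dependence on $\kappa$ has not been optimized. The lower bound concerns mismatch with bounded second derivatives, so smoother or parametric mismatch may be cheaper. For constrained plants, only the upper bound (3.6) is proved. With noise, the RTO iterates are feasible with the stated probability, but the perturbations around them need not be. The cost of keeping these perturbations feasible, and that of learning $\Sigma$ on-line, are not determined here.
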